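# Root Reflection and the Explosiveness of Least Squares in Reduced Rank and Co-integrated Vector Autoregression

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares and reduced rank regression can return a Vector Autoregression (VAR) with explosive roots, although the model being fitted excludes them. This paper determines how large the violation can be and removes it in closed form. Let an $m$-dimensional VAR($p$) be fitted to $T$ observations of any Gaussian series that becomes stationary after a differencing filter of degree $d$. We prove that the log moduli of the explosive roots have expected sum at most $6.5\,(mp+d)^2/T$, and that this order is sharp. Nothing is assumed about the spectral density, the distance of the true roots from the unit circle, or the correctness of the model.

Reflecting the explosive roots into the unit disc preserves the co-integrating space, the zero roots, and all seasonal and higher order unit root structure. It changes the impulse responses up to horizon $\tau$ by an expected relative amount of at most $10\,\tau(mp+d)^2/T$. Root constraints can therefore be imposed without a parameterization and at no first order cost, uniformly up to the unit circle. Reflection also turns unconstrained posterior draws into exact draws from a posterior on the constrained space, conditional on the first and last $p$ observations.

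## 1 Introduction

A VAR is usually fitted under an assumption about its roots, by which we mean the eigenvalues of its companion matrix. A causal model has all roots inside the unit circle. A co-integrated model also has a specified number of unit roots, and a reduced rank model has some roots equal to zero. The equalities in these assumptions can be imposed by reduced rank regression (Johansen, 1988). The inequalities are not imposed, so the fitted model may be explosive. Roy and McElroy (2021) drew attention to this gap, and to the lack of a prior supported on the constrained space. They proposed a parameterization for unit and zero roots and left seasonal roots open.

Parameterization is also the usual remedy for causal models; see Ansley and Kohn (1986), Roy et al. (2019), Heaps (2023), Heaps et al. (2026) and Paulin and Elvira (2026). It replaces a regression by nonconvex optimization or Markov chain simulation. Searching the stability region under side conditions is NP-hard in general (Löfberg, 2026; Ahmadi et al., 2026).

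An alternative is to repair the unconstrained estimate (Chui and Maciejowski, 1996). The closest work is that of Jongeneel et al. (2023), who stabilize a fitted VAR(1) through a Riccati equation. Their map is essentially the reflection used here. Their guarantees assume a strictly stable model and depend on its stability margin. They therefore do not reach the neighborhood of the unit circle, which is where explosive estimates arise. On the circle there is a classical asymptotic theory (Lai and Wei, 1983; Chan and Wei, 1988), but it treats one correctly specified model of fixed order at a time.

The cost of a repair depends on how explosive the unconstrained estimate can be. We know of no earlier bound that holds over the whole parameter space with explicit dependence on the dimension. The objectives of this paper are:

1. To prove such a bound, of sharp order, for every sample size above a small threshold and without assuming that the model is correct (Theorems 1 and 2).
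2. To deduce that a closed form estimator satisfies the root constraints and is uniformly close to the unconstrained estimator (Theorems 3 and 4).
3. To obtain a prior on the constrained space whose posterior is as easy to sample as the unconstrained one (Proposition 4).

The reflection formula is the classical minimum energy feedback of control theory (Kwakernaak and Sivan, 1972). Its effect on the likelihood is an instance of the theory of reciprocal processes (Jamison, 1974). The main new ingredient is Theorem 1. All proofs are in the Appendix.

## 2 First Order Processes

### 2.1 Factorization

Consider first $Y_t=\Phi Y_{t-1}+Z_t$ with error covariance $\Sigma$. Suppose that $\Phi$ has a single explosive root $\lambda$, with left eigenvector $\ell$. Put

$$
\tilde\Phi=\Phi-(\lambda-\lambda^{-1})\frac{\Sigma\ell\ell'}{\ell'\Sigma\ell},\qquad
\tilde\Sigma=\Sigma-(1-\lambda^{-2})\frac{\Sigma\ell\ell'\Sigma}{\ell'\Sigma\ell}.
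$$

The two models give two factorizations of the same function $(I-\Phi z)^*\Sigma^{-1}(I-\Phi z)$ on $|z|=1$. The root $\lambda$ has become $1/\lambda$, and the other roots have not moved.

If $\Phi-I=\alpha\beta'$, then $\ell$ lies in the span of $\beta$, so only $\alpha$ changes. In the factorization $(I-\Upsilon B)(I-UB)$ of Roy and McElroy (2021), where $B$ is the backshift and $U$ is the orthogonal projector on the null space of $\Phi-I$, the difference operator is untouched.

The size of the change is governed by the *explosiveness*

$$
\kappa(\Phi)=\sum_{|\lambda|>1}\log|\lambda| ,
$$

where the roots are counted with multiplicity. We use the same definition for every lag order.

### 2.2 Explosiveness

For vectors $x_0,\dots,x_T\in\mathbb R^n$, define the *leverage* of the last one by

$$
h=\min\Big\{\sum_{t<T}a_t^2:\ x_T=\sum_{t<T}a_tx_t\Big\}\in[0,\infty].
$$

If $S=\sum_{t<T}x_tx_t'$ is nonsingular, then $h=x_T'S^{-1}x_T$. The least squares VAR(1) fitted to these vectors satisfies $\hat\Phi S\hat\Phi'\le S+x_Tx_T'$. Taking determinants on its explosive left invariant subspace gives

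$$
2\kappa(\hat\Phi)\le\log(1+h). \tag{1}
$$

The difficulty is to bound $h$. Near the unit circle $S$ does not concentrate around its mean, and its eigenvalues can be of many different orders. We need only the following condition.

**Assumption 1.** The vectors $x_0,\dots,x_T$ are jointly Gaussian. There is a real polynomial $\chi(z)=\prod_{i=1}^d(1-\lambda_iz)$, with all $|\lambda_i|\le1$, such that $w_t=\chi(B)x_t$, $d\le t\le T$, is a segment of a mean zero stationary process.

Every mean zero stationary Gaussian process qualifies with $d=0$, whatever its spectral measure. An integrated process with drift qualifies with $d=2$, and seasonal differencing is handled in the same way. By the Cayley–Hamilton theorem, the $n$-dimensional state vector of any Gaussian VAR without explosive roots qualifies with $d=n$, for arbitrary fixed initial values.

**Theorem 1.** *Under Assumption 1, if $T\ge2(n+d)$, then*

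$$
\mathbb E\log(1+h)\le \frac{13\,(n+d)^2}{T}.
$$

For independent observations the leverage is about $n/T$. In general the square is needed, both in Theorem 1 and in the resulting bound on $\kappa$.

**Proposition 1.** *For each $n$ there are series, one for each $T$, that satisfy Assumption 1 with $d=n+1$ and whose least squares VAR(1) has*

$$
\liminf_{T\to\infty}\,T\,\mathbb E\,\kappa(\hat\Phi)\ \ge\ \frac{n(n+2)}2\ \ge\ \frac{(n+d)^2}{8}.
$$

## 3 The General VAR($p$)

### 3.1 Factorization

Let the data be $Y_{1-p},\dots,Y_T\in\mathbb R^m$. Put $n=mp$ and $x_t=(Y_t',\dots,Y_{t-p+1}')'$. A model is a pair $\theta=(\Phi,\Sigma)$, where $\Phi=(\Phi_1,\dots,\Phi_p)$ and $\Sigma$ is positive definite. Its polynomial is $\Phi(z)=I-\sum_j\Phi_jz^j$, and its residuals are $e_t=Y_t-\Phi x_{t-1}$. With $A$ the companion matrix and $F=(I_m,0,\dots,0)'$,

$$
x_t=Ax_{t-1}+Fe_t .
$$

A *root restriction* is an equation

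$$
AX=XJ, \tag{2}
$$

where $X$ and $J$ are real matrices and $J$ has no eigenvalue outside the closed unit disc. The empty restriction is allowed. The main cases are as follows.

- Co-integration with $r$ unit roots has $J=I_r$ and $X=(\beta_\perp',\dots,\beta_\perp')'$, where $\beta_\perp$ spans the orthogonal complement of the co-integrating space.
- The reduced rank condition $\Phi_pC=0$ has $J=0$ and $X=(0,\dots,0,C')'$.
- Seasonal roots correspond to rotation blocks in $J$, and higher order integration to Jordan blocks.

Restrictions are combined by concatenating the matrices $X$ and taking $J$ block diagonal.

Let the rows of $L$ be a real basis of the left invariant subspace of $A$ that belongs to its explosive roots, so that $LA=\Lambda L$. Define $\Gamma$ and $P$ by

$$
\Lambda\Gamma\Lambda'=\Gamma+LF\Sigma F'L',\qquad P=L'\Gamma^{-1}L, \tag{3}
$$

with $P=0$ if there is no explosive root. The *reflection* $\tilde\theta=(\tilde\Phi,\tilde\Sigma)$ of $\theta$ is

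$$
\tilde\Sigma=(\Sigma^{-1}+F'PF)^{-1},\qquad \tilde\Phi=\Phi-\tilde\Sigma F'PA. \tag{4}
$$

Write $f_\theta$ for the Gaussian density of $Y_1,\dots,Y_T$ given $x_0$.

**Proposition 2.** *The matrix $\Gamma$ is positive definite. Reflection replaces each explosive root by its reciprocal and keeps the other roots. It preserves every root restriction, and it leaves unchanged the Jordan chains of the zero roots and of the roots on the unit circle. For all data,*

$$
\log f_{\tilde\theta}=\log f_\theta+T\kappa(\Phi)-\tfrac12x_T'Px_T+\tfrac12x_0'Px_0. \tag{5}
$$

We compare models through their impulse responses. Write $\Phi(z)^{-1}=\sum_j\psi_jz^j$, and let $K$ be the lower Cholesky factor of $\Sigma$. Let $\Psi_\tau(\theta)$ be the $m\tau\times m\tau$ lower triangular matrix with blocks $\psi_{i-j}K$. It contains the first $\tau$ orthogonalized impulse responses. The forecast errors at horizons $1,\dots,\tau$ have joint law $N(0,\Psi_\tau\Psi_\tau')$.

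**Proposition 3.** *Let $\kappa=\kappa(\Phi)$. For every $\tau\ge1$, the matrix $\Theta=\Psi_\tau(\theta)^{-1}\Psi_\tau(\tilde\theta)$ is a contraction, and*

$$
\|\Theta-I\|_F\le\sqrt2\,\tau\kappa,\qquad \|\Theta^{-1}-I\|_F^2\le e^{2\tau\kappa}-1-2\tau\kappa .
$$

*The two forecast error laws are within $\tau\kappa$ in total variation.*

These bounds involve no condition number and no separation between roots.

### 3.2 Estimation

Assume that the sample moment matrix of $(Y_t',x_{t-1}')'$, $1\le t\le T$, is nonsingular. Let $R(\Phi)=\sum_{t=1}^Te_te_t'$.

We call $\hat\theta=(\hat\Phi,R(\hat\Phi)/T)$ a *restricted least squares estimator* if $\hat\Phi$ is the least squares fit under some restriction (2). The pair $(X,J)$ may depend on the data in any way. The class thus includes ordinary least squares (OLS), Johansen's estimator at any rank, and least squares given any preliminary estimate of the co-integrating relations.

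The next result extends (1) to these estimators and to every other coefficient matrix. It holds for all data.

**Theorem 2.** *Let $\Phi$ satisfy a root restriction, and let $\hat\Phi$ be the least squares fit under that restriction. Then*

$$
2\kappa(\Phi)\le\log(1+h)+\log\frac{\det R(\Phi)}{\det R(\hat\Phi)} .
$$

We can now state the main result.

**Theorem 3.** *Let the state vectors satisfy Assumption 1, with $T\ge2(mp+d)$. Let $\hat\theta$ be any restricted least squares estimator and $\tilde\theta$ its reflection. Then $\tilde\theta$ has no explosive root and satisfies every root restriction that $\hat\theta$ satisfies. It equals $\hat\theta$ when $\hat\theta$ has no explosive root. Moreover,*

$$
\mathbb E\,\kappa(\hat\Phi)\le\frac{6.5\,(mp+d)^2}{T},
$$

*and for every $\tau\ge1$,*

$$
\mathbb E\,\big\|\Psi_\tau(\hat\theta)^{-1}\Psi_\tau(\tilde\theta)-I\big\|_F\le\frac{10\,\tau\,(mp+d)^2}{T}.
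$$

*The expected total variation distance between the two fitted forecast error laws is at most $6.5\,\tau(mp+d)^2/T$.*

The first block column of $\Psi_{p+1}^{-1}$ consists of $K^{-1}$ and the matrices $-K^{-1}\Phi_j$. For fixed $m,p,d$, reflection therefore changes the standardized coefficients by a relative amount $O_p(T^{-1})$, uniformly over all processes that satisfy Assumption 1. This is negligible on the $T^{-1/2}$ scale. The estimated co-integrating space does not change at all.

If Johansen's estimate has $r$ regular unit roots and no other root exactly on the circle, its reflection has $r$ regular unit roots and otherwise only stable roots. This is the constraint sought by Roy and McElroy (2021).

When the model is correct, we can also control the fit and the forecast from the observed state.

**Theorem 4.** *Given $m$, $p$ and $\epsilon>0$, there is a constant $C$ such that the following holds for $T\ge C$. Let the data be generated, from zero initial values, by any Gaussian VAR($p$) $(\Phi^0,\Sigma^0)$ without explosive roots. Let $\tilde\theta$ be the reflection of a restricted least squares estimator with $\det R(\hat\Phi)\le\det R(\Phi^0)$. Write $|v|_0^2=v'(\Sigma^0)^{-1}v$. Then, with probability at least $1-\epsilon$, each of*

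$$
\sum_{t=1}^T|(\tilde\Phi-\Phi^0)x_{t-1}|_0^2,\qquad
T\,|(\tilde\Phi-\Phi^0)x_T|_0^2,\qquad
T\log\frac{\det R(\tilde\Phi)}{\min_\Phi\det R(\Phi)}
$$

*is at most $C\log T$.*

The determinant condition holds for the maximum likelihood estimator over any family of root restrictions that admits $\Phi^0$. The constant does not depend on the size of the coefficients, the unit root frequencies, or the orders of integration. By the third bound, no search over the constrained space can improve the conditional profile log-likelihood of $\tilde\Phi$ by more than $O_p(\log T)$.

### 3.3 Prior specification and computation

The last three terms of (5) involve the data only through $x_0$ and $x_T$. A model and its reflection thus give the same law to the observations in between.

Let $T>p$. Let $\mathcal M$ be the set of models that satisfy at least one member of a given family of root restrictions. Let $\mathcal M_0$ be its subset without explosive roots. Take a proper prior $\pi$ on $\mathcal M$, and let $q_\theta$ be the density of $x_T$ given $x_0$. Define $\pi^*$ to be the law of $\tilde\theta$ when $\theta$ has law proportional to $q_\theta(x_T)\pi(d\theta)$. The normalizing constants here and below are finite for almost all data.

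**Proposition 4.** *The prior $\pi^*$ is carried by $\mathcal M_0$, and it gives positive mass to every subset of $\mathcal M_0$ to which $\pi$ does. If $\theta$ is drawn from the ordinary posterior under $\pi$, then $\tilde\theta$ is an exact draw from the posterior formed from $\pi^*$ and the likelihood conditional on $(x_0,x_T)$.*

The prior depends only on $T$ and on the observations that are conditioned upon. With a normal–inverse Wishart $\pi$, the draws are independent and none is rejected, however small the posterior probability of stability may be. For co-integrated models one may use any existing sampler, such as that of Koop et al. (2010). By Theorem 2, a draw that fits the data well is only slightly explosive, and by Proposition 3 it is then only slightly changed.

The computation is the same for an estimate and for a draw, and takes $O(n^3)$ operations:

1. Obtain $L$ and $\Lambda$ from an ordered real Schur decomposition of $A'$.
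2. Solve the linear equation (3).
3. Apply (4).

## 4 Discussion

For Gaussian series that are stationary after differencing, least squares violates the root constraint by at most order $(mp+d)^2/T$ on average. Reflection removes the violation while keeping the unit root and reduced rank structure. The same formula serves causal, co-integrated, seasonal and higher order models.

The results have limits. The reflected estimator is not in general the constrained maximum likelihood estimator. Proposition 4 concerns the likelihood conditional on both ends of the sample. Theorem 4 uses zero initial values, its constant grows quickly with $mp$, and we have not shown that its logarithm is necessary. The example in Proposition 1 is misspecified, so the sharp dependence on dimension under correct specification remains open.

Some distributional assumption is needed in Theorem 1. Let $V$ be uniform on $\{0,\dots,M-1\}$, and give the sequence $2^{(t+V)\bmod M}$ a random sign. This process is stationary with mean zero, yet its fitted AR(1) coefficient equals $2$ with probability at least $1-T/M$. It would be useful to identify the non-Gaussian processes for which the theorem remains true.

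## Appendix: Proofs and additional remarks

Theorem 1 rests on two lemmas. The first is an elementary relative of the inequalities of Carbery and Wright (2001).

**Lemma A.1.** *Let $\varphi=\sum_\alpha a_\alpha\xi^\alpha\not\equiv0$ be a real homogeneous polynomial of degree $n$ in $nN$ independent standard normal variables $\xi$. Put $[\varphi]^2=\sum_\alpha a_\alpha^2\,\alpha!$, which equals $\mathbb E|\varphi(\zeta)|^2$ for independent standard complex normal variables $\zeta$. Then*

$$
\mathbb E\varphi^2\le\{e(N+2)\}^n[\varphi]^2,\qquad
\mathbb E\log\varphi^2\ge\log[\varphi]^2-n\log\{n(N+2)\}-1.28\,n .
$$

*Proof.* Let $M$ be the maximum of $|\varphi|$ on the unit sphere. We have

$$
n!\,M^2\le[\varphi]^2\le\mathbb E\varphi^2\le M^2\,\mathbb E|\xi|^{2n}\le M^2\{n(N+2)\}^n .
$$

The first inequality is Cauchy–Schwarz together with the multinomial theorem. The second holds because $[\varphi]^2$ is the squared norm of the degree $n$ part of the Hermite expansion of $\varphi$. Since $n!\ge(n/e)^n$, the first claim follows.

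Rotate so that $M$ is attained at the first coordinate vector. Given the other coordinates, $|\varphi|=M\prod_{j=1}^n|\xi_1-r_j|$ for some complex numbers $r_j$. Each $|\xi_1-r_j|$ is stochastically at least $|\xi_1|$, and $\mathbb E\log\xi_1^2>-1.28$. Hence $\mathbb E\log\varphi^2\ge\log M^2-1.28\,n$, which gives the second claim. $\square$

The second lemma uses a device of Halász from Turán's power sum method (Turán, 1984). See Erdélyi (2017) for related inequalities for exponential sums.

**Lemma A.2.** *Let $\eta_t\in\mathbb C^N$ satisfy $\prod_{i=1}^N(1-\mu_iB)\eta_t=0$ for $t\ge N$, where all $|\mu_i|\le1$. Put $g(k)=\det\sum_{t=0}^{k-1}\eta_t\eta_t^*$. For $N\le k_0\le k_1\le2k_0$,*

$$
g(k_1)\le e^{2N^2}g(k_0).
$$

*Proof.* Lachance et al. (1979) proved that for each $q\ge1$ there is a polynomial $H$ of degree at most $q$ with $H(0)=1$, $H(1)=0$ and

$$
\max_{|z|\le1}|H(z)|=\Big(\sec\frac{\pi}{2q+2}\Big)^{q+1}.
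$$

Since $x^{-2}\log\sec x$ is increasing, this maximum is at most $4^{1/(q+1)}$.

For $k\ge N$ take $q=\lfloor k/N\rfloor$ and $c(z)=\prod_iH(\mu_iz)$. Then $c(0)=1$, and $c$ is $\prod_i(1-\mu_iz)$ times a polynomial of degree at most $k-N$. Hence $c(B)\eta_k=0$. This says that $\eta_k=Wa$, where $W=(\eta_0,\dots,\eta_{k-1})$ and

$$
1+|a|^2=\sum_j|c_j|^2\le\max_{|z|=1}|c(z)|^2\le16^{N^2/(k+1)} .
$$

Therefore

$$
g(k+1)=\det\{W(I+aa^*)W^*\}\le(1+|a|^2)\,g(k).
$$

Multiply these inequalities over $k_0\le k<k_1$. The claim follows from $\sum1/(k+1)\le\log2$ and $\log16\cdot\log2<2$. $\square$

**Proof of Theorem 1.** Put $N=n+d$. Adding independent Gaussian white noise to $x_t$ preserves Assumption 1, and $h$ is lower semicontinuous in the data. By Fatou's lemma we may therefore assume that $(x_0,\dots,x_T)$ has a density.

*Step 1: a telescoping bound.* Let $u_0,\dots,u_{d-1}$ be the unit vectors of $\mathbb R^d$, and continue the sequence by $\chi(B)u_t=0$ for $t\ge d$. Its $d$ coordinates span the scalar solutions of this recursion. For $k\ge N$ and $0\le s\le T+1-k$, define

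$$
G(s,k)=\det\sum_{t=0}^{k-1}\begin{pmatrix}x_{s+t}\\u_t\end{pmatrix}\begin{pmatrix}x_{s+t}\\u_t\end{pmatrix}' .
$$

This is almost surely positive. By row operations, it does not change when a solution of the recursion is added to a coordinate of $x_{s+t}$. It is thus a fixed function of $w_{s+d},\dots,w_{s+k-1}$, and its law does not depend on $s$. Put $f(k)=\mathbb E\log G(0,k)$, which is finite by Step 2.

In the definition of $h$, allow only the $k$ vectors preceding $x_T$, and require the same weights to reproduce $u_k$ from $u_0,\dots,u_{k-1}$. This can only increase the minimum. Hence

$$
1+h\le \frac{G(T-k,k+1)}{G(T-k,k)},\qquad N\le k\le T .
$$

It follows that $\mathbb E\log(1+h)\le f(k+1)-f(k)$ for every such $k$. Take $k_1=T+1$ and $k_0=\lceil k_1/2\rceil$, and average over $k_0\le k<k_1$:

$$
\mathbb E\log(1+h)\le\frac2T\{f(k_1)-f(k_0)\}. \tag{A.1}
$$

*Step 2: passage to a complex process.* The mean of $x_t$ solves the recursion, so we may center $x_t$ without changing $G$. By the Cauchy–Binet formula, $G(0,k)=\sum_I\varphi_I^2$. Here $I$ ranges over the $N$-element subsets of $\{0,\dots,k-1\}$, and $\varphi_I$ is the determinant with columns $(x_t',u_t')'$, $t\in I$.

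Each $\varphi_I$ is homogeneous of degree $n$ in the $nN$ Gaussian variables $(x_t)_{t\in I}$. These are a linear image of $nN$ independent standard normal variables, so Lemma A.1 applies. Moreover $[\varphi_I]^2=\mathbb E|\varphi_I(x^c)|^2$, where $x^c=(x+i\check x)/\sqrt2$ and $\check x$ is an independent copy of $x$.

Put $\mathcal G(k)=\sum_I[\varphi_I]^2$. Jensen's inequality and Lemma A.1 give

$$
f(k)\le\log\mathcal G(k)+n\log\{e(N+2)\}.
$$

For the lower bound, omit the minors that vanish identically and put $\rho_I=[\varphi_I]^2/\mathcal G(k)$. By concavity, $\log\sum_I\varphi_I^2\ge\sum_I\rho_I\log(\varphi_I^2/\rho_I)$. Lemma A.1 then gives

$$
f(k)\ge\log\mathcal G(k)-n\log\{n(N+2)\}-1.28\,n .
$$

Since $n\le N$ and $2.28+\log N+2\log(N+2)\le4.5N$, we obtain

$$
f(k_1)-f(k_0)\le\log\frac{\mathcal G(k_1)}{\mathcal G(k_0)}+4.5N^2. \tag{A.2}
$$

*Step 3: reduction to deterministic sequences.* By the spectral representation and Carathéodory's theorem, the finitely many covariances of $w$ can be written as a finite sum

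$$
\mathbb E\,w_sw_t'=\sum_jv_jv_j^*e^{i\omega_j(s-t)},\qquad v_j\in\mathbb C^n .
$$

The circular complex Gaussian sequence $\chi(B)x_t^c$ therefore has the law of $\sum_j\zeta_jv_je^{i\omega_jt}$, where the $\zeta_j$ are independent standard complex normal variables.

Choose scalar sequences $y_j(t)$ with $\chi(B)y_j(t)=e^{i\omega_jt}$ for $t\ge d$. The minors depend on $x^c$ only through $\chi(B)x^c$, so we may take $x_t^c=\sum_j\zeta_jv_jy_j(t)$.

For a set $\mathcal J$ of $n$ indices, let $v_{\mathcal J}$ be the matrix with columns $v_j$, $j\in\mathcal J$. Let $\eta^{\mathcal J}_t\in\mathbb C^N$ consist of the $y_j(t)$, $j\in\mathcal J$, followed by $u_t$. Cauchy–Binet gives

$$
\varphi_I(x^c)=\sum_{\mathcal J}\Big(\prod_{j\in\mathcal J}\zeta_j\Big)\det v_{\mathcal J}\,\det(\eta_t^{\mathcal J})_{t\in I}.
$$

The products of the $\zeta_j$ are orthonormal. Taking second moments and summing over $I$ yields

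$$
\mathcal G(k)=\sum_{\mathcal J}|\det v_{\mathcal J}|^2\,\det\sum_{t=0}^{k-1}\eta_t^{\mathcal J}(\eta_t^{\mathcal J})^* .
$$

The weights are nonnegative and do not depend on $k$. Each $\eta^{\mathcal J}$ is annihilated for $t\ge N$ by $\chi(B)\prod_{j\in\mathcal J}(1-e^{i\omega_j}B)$. Lemma A.2 applies to every term and gives $\mathcal G(k_1)\le e^{2N^2}\mathcal G(k_0)$. With (A.1) and (A.2), this proves $\mathbb E\log(1+h)\le13N^2/T$. $\square$

**Proof of Proposition 1.** Let $\gamma(s)=(s,s^2,\dots,s^n)'$ and $x_t=\gamma(t/T)$, so that $(1-B)^{n+1}x_t=0$. With $M=\int_0^1\gamma\gamma'\,ds$, Riemann sums give

$$
T(\hat\Phi-I)\to C=\Big(\int_0^1\dot\gamma\gamma'\,ds\Big)M^{-1}.
$$

Integration by parts gives $2\operatorname{tr}C=\gamma(1)'M^{-1}\gamma(1)$. Let $D=\operatorname{diag}(1,\dots,n)$. Integrating the derivative of $s\gamma\gamma'$ gives $\gamma(1)\gamma(1)'=M+DM+MD$. Hence $2\operatorname{tr}C=n+2\operatorname{tr}D=n(n+2)$, and

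$$
T\kappa(\hat\Phi)\ge T\log|\det\hat\Phi|\to n(n+2)/2 .
$$

By continuity and Fatou's lemma, the conclusion persists after adding Gaussian white noise of sufficiently small variance for each $T$. The example can thus be made nondegenerate. $\square$

**Proof of Proposition 2.** Put $b=LF$. The pair $(A,F)$ is controllable, and hence so is $(\Lambda,b)$. Thus $\Gamma=\sum_{k\ge1}\Lambda^{-k}b\Sigma b'(\Lambda^{-k})'$ is positive definite.

The companion matrix of $\tilde\Phi$ is $\tilde A=A-F\tilde\Sigma F'PA$. It agrees with $A$ on $\ker L$, which is the invariant subspace of the roots of modulus at most one. Woodbury's identity and (3) give

$$
L\tilde A=\Gamma(\Gamma+b\Sigma b')^{-1}\Lambda L=\Gamma(\Lambda')^{-1}\Gamma^{-1}L .
$$

The remaining roots of $\tilde A$ are therefore the reciprocals of the explosive roots. They are nonzero and stable, which proves the statement on Jordan chains.

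If $AX=XJ$, then $\Lambda LX=LXJ$. Since $\Lambda$ and $J$ have no common eigenvalue, $LX=0$. Hence $\tilde AX=XJ$.

For fixed $x$, consider the function

$$
e\mapsto e'\Sigma^{-1}e+(Ax+Fe)'P(Ax+Fe).
$$

Its quadratic part has matrix $\tilde\Sigma^{-1}$, and its minimizer is $-\tilde\Sigma F'PAx$. Its minimum is $(\Lambda Lx)'(\Gamma+b\Sigma b')^{-1}\Lambda Lx=x'Px$. So the residuals $\tilde e_t$ of the reflected model satisfy

$$
\tilde e_t'\tilde\Sigma^{-1}\tilde e_t=e_t'\Sigma^{-1}e_t+x_t'Px_t-x_{t-1}'Px_{t-1}. \tag{A.3}
$$

Also

$$
\frac{\det\Sigma}{\det\tilde\Sigma}=\frac{\det(\Gamma+b\Sigma b')}{\det\Gamma}=(\det\Lambda)^2=e^{2\kappa(\Phi)} .
$$

Summing (A.3) over $t$ proves (5). $\square$

**Proof of Proposition 3.** Take $x_0=0$ and $y=(Y_1',\dots,Y_\tau')'$. Summing (A.3) gives

$$
|\Psi_\tau(\tilde\theta)^{-1}y|^2=|\Psi_\tau(\theta)^{-1}y|^2+x_\tau'Px_\tau .
$$

Thus $\Theta$ is a contraction. Its determinant is $e^{-\tau\kappa}$, so its squared singular values are $e^{-a_i}$, with $a_i\ge0$ and $\sum a_i=2\tau\kappa$.

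A triangular matrix $M$ with positive diagonal satisfies $\operatorname{tr}(M-I)\ge\log\det M$. If its singular values are $\sigma_i$, it follows that

$$
\|M-I\|_F^2\le\sum_i(\sigma_i^2-1-\log\sigma_i^2).
$$

For $M=\Theta$ the right side is at most $\sum a_i^2/2\le2\tau^2\kappa^2$. For $M=\Theta^{-1}$ it is $\sum(e^{a_i}-1-a_i)\le e^{2\tau\kappa}-1-2\tau\kappa$.

Finally, (5) with $x_0=0$ bounds the ratio of the two densities by $e^{\tau\kappa}$. Their total variation distance is then at most $1-e^{-\tau\kappa}\le\tau\kappa$. $\square$

**Proof of Theorem 2.** Let $L$ and $\Lambda$ belong to $\Phi$. As shown above, $LX=0$. Choose $L_1$ so that the rows of $L$ and $L_1$ together form a basis of the left null space of $X$, and so that $L_1SL'=0$.

The coefficient matrices that satisfy the restriction are those of the form $\Phi+ML+M_1L_1$. Thus $R(\hat\Phi)$ is the residual moment matrix in the regression of $e_t$ on $Lx_{t-1}$ and $L_1x_{t-1}$.

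Write $\langle\cdot\rangle$ for the determinant of the moment matrix, summed over $1\le t\le T$, of the listed series. Then

$$
\langle e_t,Lx_{t-1},L_1x_{t-1}\rangle=\det R(\hat\Phi)\,\langle Lx_{t-1}\rangle\,\langle L_1x_{t-1}\rangle .
$$

Since $Lx_t=\Lambda Lx_{t-1}+LFe_t$, a change of variables followed by Fischer's inequality gives

$$
e^{2\kappa(\Phi)}\langle e_t,Lx_{t-1},L_1x_{t-1}\rangle
=\langle e_t,Lx_t,L_1x_{t-1}\rangle
\le\det R(\Phi)\,\langle Lx_t\rangle\,\langle L_1x_{t-1}\rangle .
$$

Lastly,

$$
\langle Lx_t\rangle\le\det\{L(S+x_Tx_T')L'\}\le(1+h)\langle Lx_{t-1}\rangle .
$$

Combining the three displays proves the theorem. $\square$

*Remark.* Suppose the regression also contains a constant, a polynomial trend or seasonal dummies. Collect these in $D_t$, where $D_{t+1}=J_DD_t$ and $|\det J_D|=1$. After partialling out $D_t$, the same proof gives Theorem 2 with $h$ replaced by the leverage of $(x_T',D_T')'$. Theorem 1 applies to this longer vector when $\chi(B)D_t=0$.

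**Proof of Theorem 3.** The structural statements follow from Proposition 2. Theorem 2 with $\Phi=\hat\Phi$ gives $2\kappa(\hat\Phi)\le\log(1+h)$, whichever restriction was used. Theorem 1 bounds the expectation. Proposition 3 gives the other two bounds, since $6.5\sqrt2<10$. $\square$

**Proof of Theorem 4.** By a linear change of variables, take $\Sigma^0=I$. Let $Z_t$ be the innovations. All stochastic orders below are uniform in the model and the estimator. Let $\bar\Phi$ be the OLS estimate, and put $\|\Delta\|_S^2=\operatorname{tr}\Delta S\Delta'$.

*The OLS fit.* Let $h_t$ be the leverage of $x_t$ against its predecessors. When observation $t$ is added, the OLS residual sum of squares increases by $|Y_t-\hat Y_t|^2/(1+h_{t-1})$. Here the prediction $\hat Y_t$ and $h_{t-1}$ depend only on the past, and the increase is zero if $h_{t-1}=\infty$. The conditional mean of the increase is at least $m/(1+h_{t-1})$.

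The final residual sum of squares is $\sum|Z_t|^2-\|\bar\Phi-\Phi^0\|_S^2$. Theorem 1 with $d=n$ therefore gives

$$
\mathbb E\|\bar\Phi-\Phi^0\|_S^2\le m\sum_{t<T}\mathbb E\min\{1,\log(1+h_t)\}\le m(4n+52n^2\log T).
$$

In particular $\bar R=R(\bar\Phi)=T\{I+o_p(1)\}$.

*The restricted fit.* For every $\Phi$,

$$
R(\Phi)=\bar R+(\Phi-\bar\Phi)S(\Phi-\bar\Phi)' . \tag{A.4}
$$

Use $\det R(\hat\Phi)\le\det R(\Phi^0)$ together with $1+\operatorname{tr}M\le\det(I+M)\le e^{\operatorname{tr}M}$ for $M\ge0$. This gives $\|\hat\Phi-\bar\Phi\|_S^2=O_p(\log T)$. Hence $\|\hat\Phi-\Phi^0\|_S^2=O_p(\log T)$ and $\hat\Sigma=I+o_p(1)$.

*The reflection.* Let $\hat K$ be the Cholesky factor of $\hat\Sigma$, put $\hat\varepsilon_t=\hat K^{-1}\hat e_t$, and write

$$
\hat K^{-1}\tilde\Phi(z)\hat\Phi(z)^{-1}\hat K=I+\sum_{k\ge1}g_kz^k .
$$

Take $\tau=2T$ in Proposition 3. The matrix $g_k$ is the $k$th subdiagonal block of $\Theta^{-1}$, multiplied on the left by the diagonal block of $\Theta$, which is a contraction. For $k<T$ that subdiagonal block occurs at least $T$ times. By Theorem 3 and Markov's inequality,

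$$
T\sum_{1\le k<T}\|g_k\|_F^2\le e^{4T\kappa(\hat\Phi)}=O_p(1).
$$

Since the initial values are zero, $\hat K^{-1}(\tilde e_t-\hat e_t)=\sum_{k=1}^{t-1}g_k\hat\varepsilon_{t-k}$. By Parseval's identity,

$$
\sum_{t=1}^T|\hat K^{-1}(\tilde e_t-\hat e_t)|^2\le\sum_{1\le k<T}\|g_k\|_F^2\ \sup_\omega\Big|\sum_{t=1}^T\hat\varepsilon_te^{it\omega}\Big|^2 .
$$

The supremum is at most

$$
2\|\hat K^{-1}\|^2\Big\{\sup_\omega\Big|\sum_tZ_te^{it\omega}\Big|^2+T\|\hat\Phi-\Phi^0\|_S^2\Big\}=O_p(T\log T),
$$

by the standard bound on the maximum periodogram of Gaussian white noise. Thus $\|\tilde\Phi-\hat\Phi\|_S^2=O_p(\log T)$, which proves the first bound.

The second follows from $|\Delta x_T|^2\le h\|\Delta\|_S^2$ and $h=O_p(1/T)$. The third follows from (A.4) and $\log\det(I+M)\le\operatorname{tr}M$. $\square$

**Proof of Proposition 4.** By Proposition 2, reflection maps $\mathcal M$ into $\mathcal M_0$ and fixes $\mathcal M_0$. Since $q_\theta>0$, the first statement follows.

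Write $f_\theta=q_\theta\,b_\theta$, where $b_\theta$ is the density of $Y_1,\dots,Y_{T-p}$ given $(x_0,x_T)$. By (5), the ratio $f_{\tilde\theta}/f_\theta$ does not depend on these observations. Hence $b_\theta=b_{\tilde\theta}$. For any bounded measurable function $\phi$,

$$
\int\phi(\tilde\theta)f_\theta\,\pi(d\theta)=\int\phi(\tilde\theta)\,b_{\tilde\theta}\,q_\theta\,\pi(d\theta)
=\Big(\int q_\theta\,\pi(d\theta)\Big)\int\phi(\vartheta)\,b_\vartheta\,\pi^*(d\vartheta).
$$

Dividing by the same identity with $\phi=1$ completes the proof. $\square$

## References

Ahmadi, A. A., Chaudhry, A., Narang, I. and Tang, Y. (2026). Complexity of output feedback stabilization. arXiv:2609.20636.

Ansley, C. F. and Kohn, R. (1986). A note on reparameterizing a vector autoregressive moving average model to enforce stationarity. *Journal of Statistical Computation and Simulation* 24, 99–106.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8, 233–248.

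Chan, N. H. and Wei, C. Z. (1988). Limiting distributions of least squares estimates of unstable autoregressive processes. *Annals of Statistics* 16, 367–401.

Chui, N. L. C. and Maciejowski, J. M. (1996). Realization of stable models with subspace methods. *Automatica* 32, 1587–1595.

Erdélyi, T. (2017). Inequalities for exponential sums. *Sbornik: Mathematics* 208, 433–464.

Heaps, S. E. (2023). Enforcing stationarity through the prior in vector autoregressions. *Journal of Computational and Graphical Statistics* 32, 74–83.

Heaps, S. E., Jermyn, I. H., Wang, Y. and Wilkinson, D. J. (2026). Bayesian inference of sparsity in stable vector autoregressive processes. arXiv:2605.05359.

Jamison, B. (1974). Reciprocal processes. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 30, 65–86.

Johansen, S. (1988). Statistical analysis of cointegration vectors. *Journal of Economic Dynamics and Control* 12, 231–254.

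Jongeneel, W., Sutter, T. and Kuhn, D. (2023). Efficient learning of a linear dynamical system with stability guarantees. *IEEE Transactions on Automatic Control* 68, 2790–2804.

Koop, G., León-González, R. and Strachan, R. W. (2010). Efficient posterior simulation for cointegrated models with priors on the cointegration space. *Econometric Reviews* 29, 224–242.

Kwakernaak, H. and Sivan, R. (1972). *Linear Optimal Control Systems*. Wiley.

Lachance, M., Saff, E. B. and Varga, R. S. (1979). Inequalities for polynomials with a prescribed zero. *Mathematische Zeitschrift* 168, 105–116.

Lai, T. L. and Wei, C. Z. (1983). Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. *Journal of Multivariate Analysis* 13, 1–23.

Löfberg, J. (2026). Static output-feedback stabilization is NP-hard. arXiv:2609.16886.

Paulin, D. and Elvira, V. (2026). Scalable estimation of VARMA models. arXiv:2608.06340.

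Roy, A. and McElroy, T. S. (2021). Constrained parameterization of reduced rank and co-integrated vector autoregression. arXiv:2104.02698.

Roy, A., McElroy, T. S. and Linton, P. (2019). Constrained estimation of causal invertible VARMA. *Statistica Sinica* 29, 455–478.

Turán, P. (1984). *On a New Method of Analysis and Its Applications*. Wiley.
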